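# The Partially Polynomial Estimator in Regression Discontinuity: Exact Bias, Optimal Kernels and Relative Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the limit theory of Yu's partially polynomial estimator (PPE) in the sharp regression discontinuity design. In the reciprocal of the frequency, the PPE is an interior local polynomial fit with a nonnegative weight. This identity shows that the known bias constants are identically zero in all cases but one. We find the true leading terms under explicit smoothness conditions, and prove asymptotic normality around a nonrandom centre whenever $h\to0$ and $nh\to\infty$. When derivatives may jump at the cut-off, we also determine the best asymptotic mean squared error (AMSE) over kernels. At every odd order with a nonzero leading bias, it is at least 17.5% below the AMSE of the best local polynomial estimator of that order with a nonnegative kernel and a common bandwidth. The gain tends to $1-2/e$ as the order grows. At order one, a gain persists in worst-case risk when the second derivative is bounded in size and in total variation.

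## 1 Introduction

Since Hahn et al. (2001), treatment effects in the regression discontinuity (RD) design have mostly been estimated by the local polynomial estimator (LPE). Cheng et al. (1997) show that its best nonnegative kernel is triangular. This estimator underlies the procedures of Imbens and Kalyanaraman (2012) and Calonico et al. (2014).

A second approach fits one curve through the cut-off and treats the jump as a regression coefficient; see Eubank and Speckman (1994) and the partially linear estimator (PLE) of Porter (2003). Yu (2016) adds the jumps of the first $q$ derivatives and smooths with a local polynomial of order $p\ge q$. This gives the PPE, whose limit distribution is his Theorem 1. (Our references to his results follow the working-paper version.) He leaves open which kernel minimizes its mean squared error and how it compares with the LPE. More recently, Swartzentruber and Kaizar (2025) implement the PLE with local polynomial weights, using Porter's limit theory. Ghosh et al. (2025) impose a partially linear model but compute minimax linear weights numerically, following Armstrong and Kolesár (2018) and Imbens and Wager (2019).

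This paper strengthens Yu's theorem and answers both of his questions in the case where derivatives may jump.

1. Theorem 1 gives the limit law under weaker conditions on the bandwidth, the errors and the kernel. Two of Yu's three bias constants are always zero, and the third is zero for even $q$. With more smoothness, we find the terms that replace them.
2. Theorem 2 gives the exact infimum of the AMSE over kernels. Explicit nonnegative kernels approach it as $p$ grows. For odd $q$ and a nonzero leading bias, it is at most $(\pi/4)^{4/5}\approx0.824$ times the AMSE of the triangular LPE of order $q$ with a common bandwidth.
3. Theorem 3 treats $q=1$ and bounds the size and total variation of the second derivative. The worst-case risk of the PPE can be made at least 13.5% smaller than that of local linear regression with any nonnegative kernel, and than that of every linear estimator that reproduces quadratics on each side.

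The bias reduction in Theorem 1 is related to that in Speckman (1988) and to the twicing effect in Newey et al. (2004). Recovering jumps from Fourier data is a familiar idea in numerical analysis (Eckhoff, 1995; Gelb and Tadmor, 2000). To our knowledge, the representation of the PPE in Section 2.2 is new.

We observe an i.i.d. sample $(x_i,y_i)$, $i\le n$. The cut-off is $0$, so $\pi$ has its usual meaning. Write
$$y=\mu(x)+\varepsilon,\qquad E[\varepsilon\mid x]=0,\qquad \Delta_j=\mu^{(j)}(0+)-\mu^{(j)}(0-),$$
with $\mu(0)=\mu(0+)$. The treatment effect is $\alpha=\Delta_0$.

Section 2 develops the limit theory, Section 3 treats efficiency, and Section 4 concludes. The theorems are proved in Appendix A and the lemmas in Appendix B.

We use the following notation. Let $g_j(u)=u^j1(u\ge0)/j!$, $z(u)=(1,u,\dots,u^p)'$ and $e_1=(1,0,\dots,0)'$. The Fourier transform is $\widehat\phi(t)=\int\phi(u)e^{-\mathrm itu}du$, and $P_j$ is the Legendre polynomial with $P_j(1)=1$. Put
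$$s=2\lfloor p/2\rfloor+2,\qquad \ell=2\lfloor q/2\rfloor+2,\qquad \tau=2s-\ell+1,$$
so that $\ell\le s<\tau$. For a symmetric kernel $k$, let $\Gamma=\int zz'k$. The equivalent kernel $K=e_1'\Gamma^{-1}zk$ is even and satisfies $\int u^jK=1(j=0)$ for $j<s$. Let $\kappa=\int u^sK/s!$.

## 2 Partially Polynomial Estimation

### 2.1 Construction of the Estimator

Let $u_i=x_i/h$. The local polynomial fit to a vector $\mathbf w$ at $x_i$ is
$$\mathcal P_i(\mathbf w)=e_1'\Big[\sum_j(zz'k)(u_j-u_i)\Big]^{-1}\sum_j(zk)(u_j-u_i)\,w_j .$$
With $\tilde y_i(\theta)=y_i-\sum_{a=0}^q\theta_ag_a(x_i)$, the PPE is $\hat\alpha=\hat\theta_0$, where
$$\hat\theta=\arg\min_\theta\sum_{|x_i|\le h}\big[\tilde y_i(\theta)-\mathcal P_i(\tilde{\mathbf y}(\theta))\big]^2 .$$
For $k$ supported in $[-1,1]$, terms with $|x_i|>h$ would not depend on $\theta$, so this is Yu's estimator. The case $q=0$ is the PLE. We set $\hat\alpha=0$ if a required matrix is singular, an event whose probability will tend to zero.

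### 2.2 Connection with the Local Polynomial Estimator

Define
$$H(t)=1-\widehat K(t),\qquad \rho(\xi)=H(1/\xi)^2 .$$
The function $\rho$ is even, bounded and $O(|\xi|^{-2s})$ at infinity. It is positive almost everywhere, because $H$ is analytic and tends to one. Let $R(\xi)=\sum_{a\le q}r_a\xi^a$ be the unique polynomial for which
$$L=R\rho\quad\text{satisfies}\quad\int\xi^jL(\xi)\,d\xi=1(j=0),\qquad 0\le j\le q .$$
Then $R$ is even, of degree at most $\ell-2$. The function $L$ is the equivalent kernel of an *interior* local polynomial fit of order $q$ with weight $\rho$.

Asymptotically the PPE gives $y_i$ a weight proportional to $W(x_i/h)$ for a fixed function $W$. Lemma 2 shows that
$$\widehat W(t)=\frac{2\pi}{\mathrm it}\,L(1/t).\tag{1}$$
The variance and bias constants of the PPE are therefore those of $L$:
$$V=\pi\int L^2,\qquad B=(-1)^{\ell/2}\int\xi^\ell L(\xi)\,d\xi .\tag{2}$$

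### 2.3 Asymptotic Theory of $\hat\alpha$

**Assumption K.** The kernel $k$ is symmetric, of bounded variation and zero outside $[-1,1]$, and $\Gamma$ is invertible. Negative values are allowed.

**Assumption F.** Near $0$, $x$ has a density $f$ with $l_f\ge0$ continuous derivatives, and $f(0)>0$.

**Assumption M.**
(a) On each side of $0$, $\mu$ has $l_m\ge1$ continuous derivatives near $0$, with finite limits at $0$.
(b) In addition, $\Delta_j=0$ for $q<j\le l_m$.

**Assumption E.** The function $\sigma^2(x)=E[\varepsilon^2\mid x]$ has one-sided limits $\sigma_\pm^2$ at $0$. As $A\to\infty$, $E[\varepsilon^21(|\varepsilon|>A)\mid x]\to0$ uniformly for $x$ near $0$.

**Assumption B.** The bandwidth is nonrandom, $h\to0$ and $nh\to\infty$.

Put $\bar\sigma^2=(\sigma_+^2+\sigma_-^2)/f(0)$. Under M(b), the function $m=\mu-\sum_{a\le\min(q,l_m)}\Delta_ag_a$ has $l_m$ continuous derivatives across $0$. With $\iota=1(p\text{ even})$, define
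$$\mathcal Am=m^{(s)}+\iota s\frac{f'}{f}m^{(s-1)},\qquad U_a=\frac{(-1)^{a+1}}{f(0)}\Big[(f\mathcal Am)^{(s-a-1)}-\iota s\,(f'\mathcal Am)^{(s-a-2)}\Big](0)$$
whenever the derivatives exist. Terms containing $\iota$ are omitted for odd $p$.

**Theorem 1.** *Let $p\ge q\ge0$, and let Assumptions K, F, M(a), E and B hold. There is a nonrandom function $\mathrm{Bias}(h)$, not depending on $n$, such that*
$$\sqrt{nh}\,\big(\hat\alpha-\alpha-\mathrm{Bias}(h)\big)\xrightarrow{d}N(0,\bar\sigma^2V).$$

*(a) The constant $B$ is nonzero for every kernel. If $q$ is odd and $l_m\ge q+1$, then*
$$\mathrm{Bias}(h)=B\,\Delta_{q+1}h^{q+1}+o(h^{q+1}).$$
*If $q$ is even and $l_m\ge q+1$, then $\mathrm{Bias}(h)=o(h^{q+1})$. If moreover $l_m\ge q+2$ and $l_f\ge1$, then*
$$\mathrm{Bias}(h)=B\Big[\Delta_{q+2}+\frac{f'(0)}{2f(0)}\Delta_{q+1}\Big]h^{q+2}+o(h^{q+2}).$$

*(b) Under M(b),*
$$\mathrm{Bias}(h)=O(h^\tau)+o\big(h^{\min(l_m,\;p+1+l_f)}\big).$$
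*If $\min(l_m,p+1+l_f)\ge\tau$, then $\mathrm{Bias}(h)=B_*h^\tau+o(h^\tau)$, where*
$$B_*=2\pi(-1)^{\ell/2-1}r_{\ell-2}\,\kappa^2\Big[U_{\ell-2}+1(q\text{ odd})\frac{f'(0)}{2f(0)}U_{\ell-1}\Big].$$
*For every nonnegative $k$, the coefficient of $m^{(\tau)}(0)$ in $B_*$ is nonzero, so the exponent $\tau$ cannot be raised.*

Yu assumes a Lipschitz kernel, bounded moments of order $2+\zeta$, $n^{\zeta/(2+\zeta)}h/\ln n\to\infty$, $\sqrt{nh}/\ln n\to\infty$, and an upper bound on the rate of $h$. Theorem 1 covers each of his three cases and needs none of these conditions.

His constants $B_{b1}$ and $B_{b2}$ are zero for all $p$, $q$ and $k$. Their common factor, $e_1'N_p^{-1}Q_p$ in his notation, is the integral of the odd function $G$ in Lemma 2. His $B_a$ is zero for even $q$. His limit statements remain true in these cases, but the bias orders and optimal bandwidths inferred from them are not the actual ones. In particular, the cancellation he regards as special to the PLE occurs at every even $q$.

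| Case | Yu's Table 1 | Theorem 1 |
|---|---|---|
| M(a), $q$ odd | $q+1$ | $q+1$ |
| M(a), $q\ge2$ even | $q+1$ | $q+2$ |
| M(b), $q=0$ | $s+1$ | $2s-1$ |
| M(b), $q\ge1$ | $s$ | $2s-\ell+1$ |

Table 1: Exponent of $h$ in the bias, for sufficiently smooth $\mu$ and $f$

For example, take $p=3$ and $q=1$ under M(b), with $l_m\ge7$ and $l_f\ge3$. The bias is of order $h^7$ rather than $h^4$, and the PPE attains the rate $n^{-7/15}$ rather than $n^{-4/9}$. This is a sharper rate for this estimator; an LPE of higher order also attains it. For $p=q=0$, $B_*$ reduces to Porter's constant for second-order kernels.

## 3 Discussions

### 3.1 Kernel Selection and Relative Efficiency

In Theorem 1(a) the leading bias is $B\Lambda h^\ell$, where $\Lambda$ does not depend on $k$ or $p$. Suppose $\Lambda\ne0$ and $\bar\sigma>0$. The AMSE is $B^2\Lambda^2h^{2\ell}+\bar\sigma^2V/(nh)$, and its minimum over $h$ is proportional to $\Phi^{2/(2\ell+1)}$, where
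$$\Phi=V^\ell|B| .$$
For odd $q$, the LPE of order $q$ with a common kernel and bandwidth has an AMSE of the same form, with the same $\Lambda=\Delta_\ell$ (Porter, 2003). There $V$ and $B$ are replaced by $\int_0^\infty w^2$ and $\int_0^\infty u^\ell w/\ell!$, where $w$ is the boundary equivalent kernel.

Let $\beta_\ell=|P_\ell(0)|=2^{-\ell}\binom{\ell}{\ell/2}$ and
$$\Phi_\ell^*=\Big[\frac{\pi\ell^2(\ell+1)\beta_\ell^2}{2\ell+1}\Big]^\ell\,2^\ell\beta_\ell\binom{2\ell+1}{\ell}^{-1}.$$

**Theorem 2.** *Fix $q\ge0$.*

*(a) For all $p\ge q$ and all kernels satisfying Assumption K, $\Phi\ge\Phi^*_\ell$. There are explicit nonnegative Lipschitz kernels $k_p$, not depending on $q$, for which $\Phi\to\Phi_\ell^*$ as $p\to\infty$ through odd values. If signed kernels are allowed, $\Phi_\ell^*$ is also the infimum for each fixed odd $p\ge q$.*

*(b) Let $q$ be odd, $\Delta_{q+1}\neq0$ and $\bar\sigma>0$. The infimum of the AMSE of the PPE, divided by the smallest AMSE of an LPE of order $q$ with a common nonnegative kernel and a common bandwidth, equals*
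$$\eta_\ell=\beta_\ell^2\,(\ell!\,\pi^\ell)^{2/(2\ell+1)} .$$
*Moreover $\eta_\ell\le\eta_2=(\pi/4)^{4/5}<1$, and $\eta_\ell\to2/e$.*

For $q=1,3,5$ the ratios are $0.824$, $0.788$ and $0.773$. The limiting optimal smoother has $\widehat K(t)=1-\sqrt{(1-t^{-2})_+}$. Thus the Epanechnikov shape is optimal for $\rho$, rather than for $k$.

Much of the gain is available at small $p$. Take $q=1$, and let $D\phi=\phi-K*\phi$. Lemma 2 gives
$$|B|=\frac{\int(Dg_1)^2}{\int(Dg_0)^2},\qquad V=\frac{\int_0^\infty(D^2g_0)^2}{[\int(Dg_0)^2]^2}.$$
For polynomial kernels these integrals are elementary.

| Estimator | $V$ | $\lvert B\rvert$ | $\Phi$ | Relative AMSE |
|---|---|---|---|---|
| Local linear, triangular | $4.8$ | $1/20$ | $1.152$ | $1$ |
| PPE, $p=1$, Epanechnikov | $3.555$ | $5/54$ | $1.170$ | $1.006$ |
| PPE, $p=2$ or $3$, uniform | $6.435$ | $17/810$ | $0.869$ | $0.893$ |
| PPE, infimum | | | $9\pi^2/125\approx0.711$ | $0.824$ |

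Table 2: Constants for $q=1$

### 3.2 Extension to Worst-Case Risk

A comparison at a fixed $\mu$ is open to an objection: an LPE of higher order removes the leading bias altogether. A worst-case comparison avoids this objection.

For $C>0$, let $\mathcal M(C)$ consist of the functions $\mu=m+\alpha g_0+\theta_1g_1$ for which $\alpha,\theta_1\in\mathbb R$, $m'$ is locally absolutely continuous, and $m''$ has supremum norm and total variation at most $C$. Fix the law of $(x,\varepsilon)$ and put
$$\mathcal R_n(\tilde\alpha)=\sup_{\mu\in\mathcal M(C)}E\big[(\tilde\alpha-\alpha)^2\mid x_1,\dots,x_n\big],\qquad\Psi_n(\Phi)=5\cdot4^{-4/5}(C\Phi)^{2/5}(\bar\sigma^2/n)^{4/5}.$$
An estimator is *linear* if $\tilde\alpha=\sum_{x_i\ge0}w_iy_i-\sum_{x_i<0}w_iy_i$, with weights depending only on $x_1,\dots,x_n$.

**Theorem 3.** *Let Assumptions F and E hold, with $\sigma_\pm>0$.*

*(a) For the PPE with $q=1$, a kernel satisfying Assumption K, and $h^5=\bar\sigma^2V/(4C^2B^2n)$,*
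$$\mathcal R_n(\hat\alpha)=(1+o_p(1))\Psi_n(\Phi).$$

*(b) Let $\tilde\alpha$ be linear. Suppose that on each side its weights either satisfy $\sum w_ix_i^j=1(j=0)$ for $j=0,1,2$, or are local linear weights with a fixed nonnegative kernel and a bandwidth satisfying Assumptions K and B. Then*
$$\mathcal R_n(\tilde\alpha)\ge(1-o_p(1))\Psi_n(128/125).$$

*(c) Every linear estimator satisfies $\mathcal R_n(\tilde\alpha)\ge(1-o_p(1))\Psi_n(64/125)$.*

Part (b) covers LPEs of every order $\ge2$ with arbitrary kernels, and the bias-corrected estimator of Calonico et al. (2014). Tuning may differ across the two sides, provided it does not use the outcomes.

By Theorem 2, the limiting ratio of the PPE's risk to the bound in (b) can be brought arbitrarily close to $(9\pi^2/128)^{2/5}\approx0.864$. The uniform kernel with $p=2$ already gives $0.94$. By (c), such a near-optimal PPE has asymptotic minimax efficiency above 87% among all linear estimators.

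We do not claim that the PPE is exactly minimax. Nor do we claim a gain over the larger class that bounds only $|m''|$.

## 4 Conclusion

The PPE is an interior local polynomial fit in reciprocal frequency. This identifies its variance, its true bias and its best possible AMSE when derivatives jump. At odd orders, that AMSE is below the one of the triangular LPE of the same order. The best nonnegative kernel for a fixed $p$, and the theory for data-driven bandwidths, remain open.

## Appendix A: Proofs of the Theorems

### The PPE as a function of the design

Let $\lambda$ be a finite measure on $I=[-2,2]$. For $|u|\le1$, define
$$S_\lambda(u)=\int(zz'k)(v-u)\,\lambda(dv),\qquad D_\lambda\phi(u)=\phi(u)-e_1'S_\lambda(u)^{-1}\int(zk)(v-u)\phi(v)\,\lambda(dv).$$
Let
$$\langle\phi,\psi\rangle_\lambda=\int_{[-1,1]}D_\lambda\phi\,D_\lambda\psi\,d\lambda,\qquad N_\lambda=(\langle g_a,g_b\rangle_\lambda)_{a,b=0}^q,\qquad c_\lambda=N_\lambda^{-1}e_1.$$
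Let $G_\lambda=\sum_ac_{\lambda,a}D_\lambda g_a$ on $[-1,1]$, and $G_\lambda=0$ elsewhere. By Fubini's theorem,
$$T_\lambda\phi:=\sum_{a=0}^qc_{\lambda,a}\langle g_a,\phi\rangle_\lambda=\int W_\lambda\phi\,d\lambda,$$
where
$$W_\lambda(v)=G_\lambda(v)-\int_{[-1,1]}G_\lambda(u)\,e_1'S_\lambda(u)^{-1}(zk)(v-u)\,\lambda(du).$$
Whenever the inverses exist,
$$T_\lambda g_a=1(a=0)\quad(a\le q),\qquad T_\lambda u^j=0\quad(j\le p).\tag{3}$$

We use three measures on $I$: Lebesgue measure $\lambda_0$, and
$$\lambda_h(du)=\frac{f(hu)}{f(0)}\,du,\qquad\hat\lambda=\frac1{nhf(0)}\sum_{u_i\in I}\delta_{u_i}.$$
The subscript $\lambda_h$ is shortened to $h$, and the subscript $\lambda_0$ is dropped. Rescaling the regressors $g_a$, $a\ge1$, does not change $\hat\theta_0$, so the normal equations give
$$\hat\alpha=T_{\hat\lambda}[\mu(h\cdot)]+\frac1{nhf(0)}\sum_{u_i\in I}W_{\hat\lambda}(u_i)\varepsilon_i .\tag{4}$$

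Let $d(\lambda,\lambda')$ be the supremum of $|\lambda(J)-\lambda'(J)|$ over intervals $J\subset I$. Let $\|\phi\|_*$ be the supremum norm plus the total variation of $\phi$ on $I$.

Continuity of $f$ gives $d(\lambda_h,\lambda_0)\to0$. The number of $u_i$ in $I$ has mean of order $nh$ and differs from its mean by $O_p(\sqrt{nh})$. Applying the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on this number gives
$$d(\hat\lambda,\lambda_h)=O_p\big((nh)^{-1/2}\big).\tag{5}$$
Hence Lemma 1 applies to $\hat\lambda$ with probability tending to one.

### Proof of Theorem 1

**The limit law.** Define $\mathrm{Bias}(h)=T_h[\mu(h\cdot)]-\alpha$. The function $\phi_h=\mu(h\cdot)-\mu(0-)-\alpha g_0$ has $\|\phi_h\|_*=O(h)$. By (3), (5) and Lemma 1,
$$T_{\hat\lambda}[\mu(h\cdot)]-\alpha-\mathrm{Bias}(h)=(T_{\hat\lambda}-T_h)\phi_h=O_p\big(h/\sqrt{nh}\big).$$

Multiply the last term of (4) by $\sqrt{nh}$ and condition on the design. The result is a sum of independent centred variables with variance
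$$\frac1{f(0)}\int W_{\hat\lambda}(u)^2\sigma^2(hu)\,\hat\lambda(du)\ \xrightarrow{p}\ \frac{\sigma_+^2\int_0^2W^2+\sigma_-^2\int_{-2}^0W^2}{f(0)}=\bar\sigma^2V,\tag{6}$$
by Lemmas 1 and 2. There are $O_p(nh)$ terms, and their coefficients are uniformly $O((nh)^{-1/2})$. Assumption E therefore gives Lindeberg's condition in probability. The conditional characteristic function converges in probability to the normal one, and bounded convergence gives the limit law.

**Part (a).** For $r\le l_m$, uniformly on $I$,
$$\mu(hu)=\sum_{j\le r}h^j\Big[\mu^{(j)}(0-)\frac{u^j}{j!}+\Delta_jg_j(u)\Big]+o(h^r).$$
Apply $T_h$. The remainder stays $o(h^r)$ because $W_h$ is bounded. The terms with $j\le q$ contribute exactly $\alpha$. By Lemmas 1 and 2, $T_hu^\ell\to0$ and $T_hg_\ell\to B\neq0$. Taking $r=\ell$ settles odd $q$.

For even $q$, Lemma 2 gives $Tu^{q+1}=Tg_{q+1}=0$. Taking $r=q+1$ yields $\mathrm{Bias}(h)=o(h^{q+1})$. If $l_f\ge1$, let $\gamma=hf'(0)/f(0)$ and $\lambda^\gamma(du)=e^{\gamma u}du$. Then $d(\lambda_h,\lambda^\gamma)=o(h)$, so Lemmas 1 and 3 give
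$$T_hu^{q+1}=o(h),\qquad T_hg_{q+1}=\gamma B/2+o(h).$$
Taking $r=\ell=q+2$ completes the proof of (a).

**Part (b).** By (3), $\mathrm{Bias}(h)=T_h[m(h\cdot)]$. Replacing $m$ by its Taylor polynomial of degree $l_m$ changes this by $o(h^{l_m})$. The terms of degree at most $p$ contribute nothing for any design. The remaining terms, evaluated at $hu$, have $\|\cdot\|_*$ norm $O(h^{p+1})$.

Replacing $f$ by its Taylor polynomial of degree $l_f$ moves $\lambda_h$ by $o(h^{l_f})$ in the distance $d$. By Lemma 1, this changes the bias by $o(h^{p+1+l_f})$.

The constant $B_*$ involves derivatives of $m$ up to order $\tau$ and of $f$ up to order $\tau-p-1$. It thus suffices to prove $\mathrm{Bias}(h)=B_*h^\tau+o(h^\tau)$ for polynomial $m$ and $f$. In that case Lemma 4 gives
$$\mathrm{Bias}(h)=\sum_{a\le q}c_{h,a}\big[\kappa^2U_ah^{2s-a-1}+O(h^{2s-a})\big].$$
Terms with $a<\ell-2$ are $O(h^{\tau+1})$. The term $a=\ell-2$ is $c_{\ell-2}\kappa^2U_{\ell-2}h^\tau+o(h^\tau)$. For odd $q$ there is also the term $a=\ell-1$, where Lemmas 1 and 3 give
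$$c_{h,\ell-1}=\frac{hf'(0)}{2f(0)}c_{\ell-2}+o(h).$$
Since $c_{\ell-2}=2\pi(-1)^{\ell/2-1}r_{\ell-2}$ by Lemma 2, the expansion follows.

The coefficient of $m^{(\tau)}(0)$ in $B_*$ is $-c_{\ell-2}\kappa^2$, and $c_{\ell-2}\ne0$ by Lemma 2. Write $K=\Pi k$, with $\Pi$ an even polynomial of degree at most $s-2$. If $k\ge0$, then $\int u^2\Pi K=\int u^2\Pi^2k>0$. By the moment conditions the left side is a multiple of $\kappa$, so $\kappa\neq0$. ∎

### Proof of Theorem 2

We use two published results on local polynomial fits of order $\ell-1$.

**(E)** Among nonnegative, symmetric, compactly supported Lipschitz weights, $(1-\xi^2)_+$ minimizes $(\int L^2)^\ell|\int\xi^\ell L|$, where $L$ is the interior equivalent kernel and $\ell$ is even (Fan et al., 1997; see also Granovsky and Müller, 1991).

**(T)** Among nonnegative, compactly supported Lipschitz weights on $[0,\infty)$, $(1-u)_+$ minimizes $(\int_0^\infty w^2)^\ell|\int_0^\infty u^\ell w|$, where $w$ is the boundary equivalent kernel (Cheng et al., 1997).

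Both criteria are invariant under rescaling. Both are continuous functions of finitely many moments of the weight and of its square. By truncation and mollification, (E) extends to bounded nonnegative symmetric weights with a finite moment of order $2\ell-2$. Likewise (T) extends to bounded nonnegative weights of compact support. For symmetric weights, interior fits of orders $\ell-2$ and $\ell-1$ have the same equivalent kernel.

**Step 1: the lower bound.** By (2) and (E) applied to $\rho$, $\Phi$ is at least its value at $\rho^\circ=(1-\xi^2)_+$. The equivalent kernel of $\rho^\circ$ on $[-1,1]$ is
$$L^\circ=\sum_{j<\ell}(j+\tfrac12)P_j(0)P_j+\tfrac\ell2P_\ell(0)P_\ell .$$
Indeed, this even polynomial of degree $\ell$ has the required moments. By the Christoffel–Darboux formula, the sum equals $-\frac\ell2P_\ell(0)P_{\ell-1}(\xi)/\xi$, so $L^\circ(\pm1)=0$.

The squared $L^2$ norm of the sum is its value at $0$. This is $\ell^2\beta_\ell^2/2$, because $P_{\ell-1}'(0)=-\ell P_\ell(0)$. Hence
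$$\int(L^\circ)^2=\frac{\ell^2\beta_\ell^2}2+\frac{\ell^2\beta_\ell^2}{2(2\ell+1)}=\frac{\ell^2(\ell+1)\beta_\ell^2}{2\ell+1}.$$
Computing $\int L^\circ P_\ell$ by orthogonality and by the moment conditions gives
$$\frac{\ell P_\ell(0)}{2\ell+1}=P_\ell(0)+2^{-\ell}\binom{2\ell}\ell\int\xi^\ell L^\circ .$$
Thus $|\int\xi^\ell L^\circ|=2^\ell\beta_\ell/\binom{2\ell+1}\ell$, and $\Phi\ge\Phi_\ell^*$.

**Step 2: the kernels $k_p$.** Let $p=2\nu+1\ge3$, so $s=2\nu+2$. Since $\Phi$ is invariant under rescaling, we may work on $[-s,s]$. Define
$$F(u)=\tfrac12(P_\nu+P_{\nu+1})\Big(1-\frac{2u^2}{s^2}\Big),\qquad K_p(u)=-\frac12\int_{|u|}^s\frac{F'(v)}v\,dv\quad(|u|\le s).$$
Then $F(0)=1$ and $F(s)=0$, and
$$\int u^{2j}K_p=-\frac1{2j+1}\int_0^su^{2j}F'(u)\,du .$$
For $j=0$ this equals $1$. For $1\le j\le\nu$ it is a multiple of $\int_0^1y^{j-1}(P_\nu+P_{\nu+1})(1-2y)\,dy=0$.

These $\nu$ vanishing moments force at least $\nu$ sign changes of $K_p$ in $(0,s)$. On $[0,s]$, $K_p'$ is a polynomial of degree $\nu$ in $u^2$, and $K_p(s)=0$. By Rolle's theorem, $K_p$ has exactly $\nu$ zeros $v_1,\dots,v_\nu$ in $(0,s)$, all simple. Therefore
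$$k_p(u)=\pm K_p(u)\Big/\prod_{j=1}^\nu(u^2-v_j^2)$$
is Lipschitz and, for one choice of sign, nonnegative. As $K_p$ is $k_p$ times a polynomial of degree less than $p$ and has the right moments, it is the equivalent kernel of $k_p$. (For this use of sign changes, see Sidorenko and Riedel, 1993.)

**Step 3: convergence.** Here $\lesssim$ hides constants independent of $p$. Bernstein's inequality states that $|P_\nu(\cos\vartheta)|\le(2/(\pi\nu\sin\vartheta))^{1/2}$ (Szegő, 1975, Theorem 7.3.3). It gives $|F(u)|\lesssim u^{-1/2}(1-u/s)^{-1/4}$, so
$$\int_A^s\frac{|F(u)|}u\,du\lesssim A^{-1/2},\qquad1\le A\le s.\tag{7}$$
Integration by parts gives $2K_p(u)=F(u)/u-\int_u^sF(v)v^{-2}dv$. By (7), $\int_1^s|K_p|\lesssim1$. Also $|K_p(1)|\le1$, and $|K_p'|\le1/4$ because $|P_j'|\le j(j+1)/2$. Hence $\int|K_p|\lesssim1$.

Let $H_p=1-\widehat K_p$. Taylor's theorem for the cosine and the moment conditions give
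$$|H_p(t)|\lesssim\min\{1,(s|t|)^s/s!\}\le\min\{1,(e|t|)^s\}.\tag{8}$$
Two integrations by parts give
$$H_p(t)=-\int_0^sF(u)\,\frac{\partial}{\partial u}\frac{\sin tu}{tu}\,du .$$
For fixed $t\neq0$, the derivative in the integrand is bounded, and is at most $2/u$ in absolute value. By the Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1), $F$ converges locally uniformly to the Bessel function $J_0$. With (7), this yields
$$H_p(t)\to1-\int_0^\infty J_1(u)\frac{\sin tu}{tu}\,du=\sqrt{(1-t^{-2})_+}\,.$$
The last equality uses $\int_0^\infty J_1(u)\sin(tu)\,du/u=t-\sqrt{(t^2-1)_+}$ for $t>0$ (Gradshteyn and Ryzhik, 2007, 6.693.1).

Thus $\rho\to\rho^\circ$ pointwise for $\xi\neq0$. For $s\ge\ell$, (8) gives $\rho(\xi)\lesssim\min\{1,(e/|\xi|)^{2\ell}\}$. By dominated convergence, the moments of $\rho$ and $\rho^2$ up to order $2\ell-2$ converge. Hence $\Phi\to\Phi_\ell^*$.

**Step 4: fixed odd $p$.** Take an odd $p'>p$ and let $k=K_{p'}+\delta k^\circ$. Here $k^\circ$ is symmetric, Lipschitz and compactly supported, with $\int u^jk^\circ=1(j=p+1)$ for $j\le p+1$.

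Then $\Gamma e_1=e_1$. The remaining block of $\Gamma$ has zeros above its antidiagonal and $\delta$ on it. For $\delta\neq0$, $\Gamma$ is therefore invertible and $K=k$. For $|\delta|\le1$, $|H|$ is bounded by a fixed multiple of $\min(1,|t|^{p+1})$, and $p+1\ge\ell$. Let $\delta\to0$ using dominated convergence, and then let $p'\to\infty$. This proves (a).

**Step 5: comparison with the LPE.** The boundary equivalent kernel of the triangular weight is
$$w(u)=\sum_{j<\ell}(2j+1)P_j(1-2u)+\ell P_\ell(1-2u),\qquad0\le u\le1,$$
since this polynomial of degree $\ell$ has the required moments and vanishes at $1$. As in Step 1,
$$\int w^2=\frac{2\ell^2(\ell+1)}{2\ell+1},\qquad\Big|\int u^\ell w\Big|=\binom{2\ell+1}\ell^{-1}.$$
By (T), the smallest value of $\Phi$ for the LPE is
$$\Phi_\ell^{LP}=\Big[\frac{2\ell^2(\ell+1)}{2\ell+1}\Big]^\ell\frac1{\ell!}\binom{2\ell+1}\ell^{-1}.\tag{9}$$
So $\Phi_\ell^*/\Phi_\ell^{LP}=\ell!\,\pi^\ell\beta_\ell^{2\ell+1}$, which gives $\eta_\ell$.

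Put $y=\ell+\frac12$. The sequence $y\beta_\ell^2$ increases along even $\ell$, because $(\ell+\frac52)(\ell+1)^2>(\ell+\frac12)(\ell+2)^2$. The sequence $\ell!(e/y)^y$ increases by concavity of the logarithm. By Stirling's formula, their limits are $2/\pi$ and $\sqrt{2\pi}$. Therefore $\eta_\ell\to2/e$ and
$$\eta_\ell<(2/e)\,2^{1/(2\ell+1)} .$$
For $\ell\ge4$ the right side is below $0.8$, while $\eta_2=(\pi/4)^{4/5}>0.8$. ∎

### Proof of Theorem 3

**Part (a).** On $I$, $m(hu)$ equals a linear function plus
$$\phi(u)=h^2\int_Im''(hv)g_1(u-v)\,dv,\qquad\|\phi\|_*\le16Ch^2 .$$
By (3), (5) and Lemma 1, the conditional bias is $T\phi+o_p(h^2)$ uniformly over $\mathcal M(C)$. The functions $A_j$ of Lemma 2 satisfy $A_2'=-A_1$ and $A_2(\pm2)=0$. Therefore
$$T\phi=h^2\int_Im''(hv)A_1(v)\,dv=h^2\int_IA_2(v)\,d[m''(hv)].$$
For $q=1$, $R$ is a positive constant, so $L\ge0$. Formula (10) then gives $\sup|A_2|=|A_2(0)|=|B|$. Hence $|T\phi|\le C|B|h^2$, with equality at $m=Cg_2$. Together with (6), this gives
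$$\mathcal R_n(\hat\alpha)=(1+o_p(1))\big[C^2B^2h^4+\bar\sigma^2V/(nh)\big].$$
The bracket equals $\Psi_n(\Phi)$ at the stated $h$.

**Parts (b) and (c).** Write $\mathcal R_n=C^2\bar b^2+v_++v_-$. Here $C\bar b$ is the largest absolute conditional bias, and $v_\pm$ are the conditional variances from the two sides. We may assume $\bar b<\infty$. The weights then reproduce linear functions on each side, because $\mathcal M(C)$ contains every function that is linear on each side.

Let $\sum_+$ denote summation over $x_i\ge0$. For $\zeta\ge0$, the function $Cg_2(\cdot-\zeta)$ belongs to $\mathcal M(C)$, so $|\sum_+w_ig_2(x_i-\zeta)|\le\bar b$. Since $g_2(v)+g_2(-v)=v^2/2$,
$$\sum\nolimits_+w_ig_2(\zeta-x_i)=\frac{\zeta^2}2+\sum\nolimits_+w_ig_2(x_i)-\sum\nolimits_+w_ig_2(x_i-\zeta)\ge\frac{\zeta^2}2-j\bar b .$$
Here $j=1$ if the weights reproduce quadratics, and $j=2$ in general.

Fix a small $\delta>0$. If $\bar b>\delta^{-1}n^{-2/5}$, the squared bias alone exceeds the claimed bounds. Otherwise put $b'=\max(\bar b,\delta n^{-2/5})$ and $\zeta=(10jb')^{1/2}$, so that the last display is at least $4jb'$.

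The quantity $n^{1/5}\zeta$ lies in a fixed compact subset of $(0,\infty)$. By (5), with $h$ a multiple of $n^{-1/5}$, uniformly over that range,
$$\sum_{0\le x_i\le\zeta}\frac{g_2(\zeta-x_i)^2}{\sigma^2(x_i)}=(1+o_p(1))\frac{nf(0)\zeta^5}{20\sigma_+^2}.$$
The Cauchy–Schwarz inequality now gives
$$v_+\ge(1-o_p(1))\frac{\sigma_+^2}{nf(0)}\Big(\frac{128}{125\,j\,b'}\Big)^{1/2}.$$

Suppose instead that the right-hand weights are local linear, with bandwidth $h_+$ and constants $V_k$, $B_k$. Taking $\zeta=0$ gives $b'\ge(1-o_p(1))|B_k|h_+^2$. Also $v_+=(1+o_p(1))\sigma_+^2V_k/(nh_+f(0))$. By (9), $V_k^2|B_k|\ge144/125$, so the same bound on $v_+$ holds with $j=1$.

The left side is symmetric. Taking $j=1$ for (b) and $j=2$ for (c),
$$\mathcal R_n\ge C^2b'^2+(1-o_p(1))\frac{\bar\sigma^2}n\Big(\frac{128}{125\,j\,b'}\Big)^{1/2}-C^2\delta^2n^{-4/5}.$$
The minimum of $C^2b'^2+\bar\sigma^2n^{-1}(\Phi/b')^{1/2}$ over $b'>0$ is $\Psi_n(\Phi)$. Letting $\delta\to0$ completes the proof. ∎

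## Appendix B: Lemmas

Assumption K holds throughout.

**Lemma 1.** *There are $\delta>0$ and $C'<\infty$ with the following property. If $\lambda$ and $\lambda'$ are within distance $\delta$ of $\lambda_0$, then the required inverses exist, $\|W_\lambda\|_*\le C'$, and*
$$|c_\lambda-c_{\lambda'}|+\sup|W_\lambda-W_{\lambda'}|\le C'd(\lambda,\lambda'),\qquad|T_\lambda\phi-T_{\lambda'}\phi|\le C'\|\phi\|_*\,d(\lambda,\lambda').$$

**Proof.** The superlevel sets of a monotone function are intervals. The Jordan decomposition therefore gives
$$\Big|\int\phi\,d(\lambda-\lambda')\Big|\le\|\phi\|_*\,d(\lambda,\lambda').$$

Call a family $\phi_\lambda$ *regular* if $\|\phi_\lambda\|_*$ is bounded and $\lambda\mapsto\phi_\lambda$ is Lipschitz from $d$ to the supremum norm. Sums and products of regular families are regular. So is the inverse of a regular matrix family that stays close to a fixed invertible matrix.

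If $\psi$ has bounded variation on $\mathbb R$ and $\phi_\lambda$ is regular, then $u\mapsto\int\psi(v-u)\phi_\lambda(v)\lambda(dv)$ is regular. Its variation is at most that of $\psi$ times $\lambda(I)\sup|\phi_\lambda|$. Its Lipschitz property follows from the display above.

Hence $S_\lambda$ is regular. It equals $\Gamma$ on $[-1,1]$ when $\lambda=\lambda_0$, so $S_\lambda^{-1}$ and $D_\lambda g_a$ are regular on $[-1,1]$ for small $\delta$. Then $N_\lambda$ is Lipschitz, and it is invertible at $\lambda_0$ by Lemma 2. After shrinking $\delta$, $c_\lambda$ is Lipschitz, and $G_\lambda$ and $W_\lambda$ are regular. Finally,
$$T_\lambda\phi-T_{\lambda'}\phi=\int(W_\lambda-W_{\lambda'})\phi\,d\lambda+\int W_{\lambda'}\phi\,d(\lambda-\lambda'),$$
and both terms obey the stated bound. ∎

For $a+b\le2s-2$, put
$$N_{ab}=\frac{\mathrm i^{\,b-a}}{2\pi}\int\xi^{a+b}\rho(\xi)\,d\xi .$$
This vanishes when $a+b$ is odd, and $N_{a+1,b}=-N_{a,b+1}$.

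**Lemma 2.** *(i) For $a,b<s$, $\langle g_a,g_b\rangle=N_{ab}$, and this Gram matrix is positive definite. We have $c_a=2\pi(-1)^{a/2}r_a$ for even $a$ and $c_a=0$ for odd $a$. The function $G$ is odd.*

*(ii) Formula (1) holds. The function $W$ is odd, $\int_0^\infty W^2=V$, and $\int u^jW=0$ for $j<\tau$. For such $j$,*
$$A_j(v):=\int W(u)g_j(u-v)\,du=\int(\mathrm i\xi)^jL(\xi)e^{\mathrm iv/\xi}\,d\xi .\tag{10}$$
*In particular, $Tg_\ell=B$ and $Tg_{\ell-1}=0$.*

*(iii) Both $B$ and $r_{\ell-2}$ are nonzero.*

**Proof.** (i) Extend $D$ to the line by $D\phi=\phi-K*\phi$. For $a<s$, $Dg_a$ vanishes outside $[-1,1]$, because $K$ reproduces polynomials of degree less than $s$. Its distributional derivative of order $a+1$ is $\delta_0-K$. Hence
$$\widehat{Dg_a}(t)=H(t)/(\mathrm it)^{a+1}.$$
These functions are linearly independent. Parseval's identity with $\xi=1/t$ gives $\langle g_a,g_b\rangle=N_{ab}$. For the stated $c$,
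$$\sum_ac_aN_{aj}=\mathrm i^j\int\xi^jL,\qquad j\le\ell.\tag{11}$$
Taking $j\le q$ shows that $c=N^{-1}e_1$. For even $a$ the transform of $Dg_a$ is odd, so $G$ is odd.

(ii) Since $W=G-K*G$,
$$\widehat W(t)=H(t)^2\sum_ac_a(\mathrm it)^{-a-1}=2\pi L(1/t)/(\mathrm it).$$
So $W$ is odd, and Parseval's identity gives $\int W^2=2\pi\int L^2$. Near zero, $\widehat W(t)=O(|t|^\tau)$, which gives the vanishing moments. It follows that $A_j$ is continuous and supported in $I$. Its transform is $\widehat W(t)/(-\mathrm it)^{j+1}$, which is integrable. Fourier inversion gives (10).

(iii) The moments of $L$ of orders $1,\dots,\ell-1$ vanish. Therefore
$$r_{\ell-2}\int\xi^\ell L=\int\xi^2RL=\int\xi^2R^2\rho>0 .\qquad∎$$

**Lemma 3.** *Mark quantities computed at $\lambda^\gamma(du)=e^{\gamma u}du$ by a superscript $\gamma$, and let $\gamma\to0$. If $q$ is even, then*
$$T^\gamma u^{q+1}=O(\gamma^2),\qquad T^\gamma g_{q+1}=\gamma B/2+O(\gamma^2).$$
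*If $q$ is odd, then $c_q^\gamma=\gamma c_{q-1}/2+O(\gamma^2)$.*

**Proof.** We have $D^\gamma\phi(u)=\phi(u)-\int K^\gamma(v)\phi(u+v)\,dv$, where $K^\gamma$ is the equivalent kernel of $k(v)e^{\gamma v}$. All quantities are smooth in $\gamma$, and a dot denotes the derivative at $\gamma=0$.

Since $K^\gamma(-v)=K^{-\gamma}(v)$, the function $\dot K$ is odd, and its Fourier transform $Y$ is purely imaginary. Also $\dot K$ is orthogonal to polynomials of degree at most $p$. So for $j\le p$, $\dot Dg_j$ is supported in $[-1,1]$ and has transform $Y(t)/(\mathrm it)^{j+1}$.

Let $a\le\ell-2$ be even and $b\le\ell-1$ be odd. The derivative of $\langle g_a,g_b\rangle^\gamma$ is
$$\dot N_{ab}=\int u\,Dg_aDg_b+\int\dot Dg_a\,Dg_b+\int Dg_a\,\dot Dg_b .$$
Integration by parts turns the third integral into $-\int Dg_{a+1}\dot Dg_{b-1}$. By Parseval's identity, the last two integrals sum to
$$\frac1{2\pi}\int H\,(Y+\bar Y)\,(\mathrm it)^{-a-1}(-\mathrm it)^{-b-1}dt=0 .$$
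Write $\varphi_a=\widehat{Dg_a}$. The first integral is
$$\frac{\mathrm i}{4\pi}\int(\varphi_a'\bar\varphi_b-\varphi_a\bar\varphi_b')=\frac{b-a}{4\pi}\int\frac{\varphi_a\bar\varphi_b}{-\mathrm it}\,dt=\frac{b-a}2N_{a,b+1}.$$
Hence
$$\dot N_{ab}=\tfrac12\big[(a+1)N_{a+1,b}+(b+1)N_{a,b+1}\big].$$

By Gram–Schmidt and parity, there is a function $\tilde g=\sum_{b\text{ odd},\,b<\ell}\omega_bg_b$ with $\omega_{\ell-1}=1$ and $\langle g_a,\tilde g\rangle=0$ for all $a\le\ell-2$. Let $\Omega=\langle g_{\ell-1},\tilde g\rangle>0$. Multiply the last display by $c_a\omega_b$, sum, and use (11):
$$\sum_{a,b}c_a\omega_b\dot N_{ab}=\tfrac12\big[(\ell-1)c_{\ell-2}\Omega+\ell B\big].$$
The same operation applied to $N_{a+1,b}+N_{a,b+1}=0$ gives $c_{\ell-2}\Omega=-B$. The sum therefore equals $B/2$.

Now differentiate $T^\gamma\tilde g=\sum_{a\le q}c_a^\gamma\langle g_a,\tilde g\rangle^\gamma$. For even $q$, the left side equals $T^\gamma g_{q+1}$ by (3). Its value at $\gamma=0$ is zero and its derivative is $B/2$. For odd $q$, the left side is identically zero. Then $B/2+\dot c_q\Omega=0$, so $\dot c_q=c_{q-1}/2$.

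Finally, let $q$ be even. Then $D^\gamma u^{q+1}$ is constant in $u$ because $q\le p$, and it is $O(\gamma)$ because $q+1<s$. Also $\int G^\gamma d\lambda^\gamma=O(\gamma)$ because $G$ is odd. The product of these two quantities is $T^\gamma u^{q+1}$. ∎

**Lemma 4.** *If $m$ and $f$ are infinitely differentiable near $0$ and $f(0)>0$, then for $a\le q$,*
$$\langle g_a,m(h\cdot)\rangle_h=\kappa^2U_ah^{2s-a-1}+O(h^{2s-a}).$$

**Proof.** Let $K_{x,h}$ be the equivalent kernel of $v\mapsto k(v)f(x+hv)$. For $(x,h)$ near zero, it is $k(v)$ times a smooth function of $(x,h,v)$. Moreover
$$K_{x,h}=K+h\,(f'/f)(x)\,\dot K+O(h^2).$$
If $p$ is even, then $\dot K=vK$. Indeed, $\dot K-vK$ is $k$ times a polynomial of degree at most $p$. It is orthogonal to all such polynomials, and $\Gamma$ is invertible.

Define $\mathcal D_h\phi(x)=\phi(x)-\int K_{x,h}(v)\phi(x+hv)\,dv$. The moments of $K_{x,h}$ of orders $1,\dots,p$ vanish. Its moment of order $s$ is $s!\kappa+O(h)$. For even $p$, its moment of order $s-1$ is $h(f'/f)s!\kappa+O(h^2)$. For smooth $\phi$, Taylor's theorem gives
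$$\mathcal D_h\phi=-\kappa h^s\mathcal A\phi+O(h^{s+1})\tag{12}$$
uniformly near $0$.

Let $\chi$ be a smooth cut-off function with small support, equal to one near $0$. By (12), $\psi_h=h^{-s}\chi f\,\mathcal D_hm$ extends to a smooth function of $(x,h)$, with $\psi_0=-\kappa\chi f\mathcal Am$. Applying the transpose of $\mathcal D_h$ gives
$$\mathcal D_h^{\top}\psi_h(y)=\psi_h(y)-\int K_{y-hv,h}(v)\,\psi_h(y-hv)\,dv .$$
This is smooth in $(y,h)$ and supported in a fixed compact set of $y$. It therefore has a uniform Taylor expansion in $h$.

To identify the coefficients, test against a smooth $\phi$. By (12),
$$\int\phi\,\mathcal D_h^\top\psi_h=\int\psi_h\mathcal D_h\phi=-\kappa h^s\int\psi_0\,\mathcal A\phi+O(h^{s+1}).$$
Hence, uniformly,
$$\mathcal D_h^\top\psi_h=-\kappa h^s\mathcal A^\top\psi_0+O(h^{s+1}),\qquad\mathcal A^\top\psi=\psi^{(s)}-\iota s\,(\psi f'/f)^{(s-1)} .$$

The function $\mathcal D_hg_a$ vanishes for $|x|>h$, and $\chi=1$ on $[-h,h]$ for small $h$. A change of variables gives
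$$h^{a+1}f(0)\langle g_a,m(h\cdot)\rangle_h=h^s\int\psi_h\,\mathcal D_hg_a=\kappa^2h^{2s}\int g_a\,\mathcal A^\top(\chi f\mathcal Am)+O(h^{2s+1}).$$
For smooth compactly supported $\psi$ and $j>a$, we have $\int g_a\psi^{(j)}=(-1)^{a+1}\psi^{(j-a-1)}(0)$. Here $a<s$ always, and $a<s-1$ when $p$ is even. The last integral therefore equals $f(0)U_a$. ∎
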